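# Robust New Product Pricing with Targeted Offers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Handel and Misra (2015) study a monopolist who tracks individual purchases and measures regret against perfect price discrimination, but charges one price per period. We determine how far her guarantee improves if she can target $k$ prices per period over $T$ periods. Consumers are nonstrategic repeat buyers with fixed, unknown valuations in $[0,1]$, and the firm commits to a deterministic policy. We find that (1) with two prices and $T\ge2$, minimax regret is exactly $T/[g^{2T-1}-(1-1/T)g^{T-1}]$, where $g=1+1/T$, and the optimal introductory price converges to $1/(e-1)$; (2) with $k$ prices, minimax regret exceeds an explicit static benchmark by a term of order $\log\log\min\{k,T\}$, up to an additive constant, and this order is attained by price lists that never fall; and (3) for each fixed $k\ge2$, the smallest excess attainable by lists that never rise is of order $T^{1/3}$.

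*Keywords*: non-Bayesian learning; minimax regret; targeted coupons; penetration pricing; new products

> *Learning is the product of experience.*
> —Arrow (1962, p. 155)

## 1. Introduction

### 1.1. Overview

Suppose a manager launches a frequently purchased product through a loyalty program. She has no prior over what her customers will pay, but she sees who buys at each price. She cannot administer a separate price for everyone. She can, however, run a regular price together with a few coupons. In this paper we ask how much surplus she can be sure to capture, and in which direction her prices should move.

Our starting point is the two-period model of Handel and Misra (2015), henceforth HM. With valuations in $[0,1]$, their static price is $1/2$, and charging it twice gives maximum regret 1. If all consumers share one valuation, learning raises the introductory price to $4/7$ and reduces regret to $6/7$. If valuations differ and the firm has no ex ante information about who is who, regret remains 1. With ex ante information, HM obtain a low introductory price that rises along the worst-case path.

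The firm in HM learns an interval for each consumer's valuation but cannot act on these intervals separately. We keep HM's consumers, data, and definition of regret. We then solve for the best possible guarantee when the horizon is arbitrary and the firm can use a limited number of prices.

### 1.2. Robust Pricing and Targeting

The two extremes of our problem have been studied. With one price, Bergemann and Schlag (2008) show that randomization achieves regret $1/e$, and their equal-revenue distribution shows that no firm can guarantee less per period. Balseiro et al. (2021) show that dynamic mechanisms do not improve on the static value when the buyer is strategic. With unlimited prices, each consumer is a separate search problem, for which Kleinberg and Leighton (2003) obtain total regret $\Theta(\log\log T)$. We use their lower bound and adapt their search procedure. Between these extremes, every consumer's search must be conducted with the same few prices.

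The value of purchase histories for couponing is a classic question in marketing (Rossi et al. 1996). Elmachtoub et al. (2021) bound the gain from personalized pricing, while Zhang and Misra (2022) and Jin and Li (2026) study firms restricted to a few treatments or price levels. In these papers the information used for targeting is given. Ours must be acquired through the offers themselves.

Eren and Maglaras (2010) and Caldentey et al. (2017) hedge against unknown demand by varying a single price over time, an idea that we also use. Bahamou et al. (2024) value exact observations of aggregate demand, and Malladi (2025) derives rising prices for a maxmin firm. Chen (2021) shows that monotone action sequences slow learning in noisy bandit problems. Our observations are noiseless, and our two directions of movement have different costs.

### 1.3. Contributions

To our knowledge, the following three dynamic results are new. They assume commitment, deterministic policies, and no ex ante information.

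First, we solve the two-price problem exactly at every horizon $T\ge2$. The firm launches at a common price, gives a coupon to anyone who has ever refused an offer, and raises both prices each period. Regret per period is $8/21$ when $T=2$ and tends to $1/(e^2-e)\approx0.214$.

Second, we determine the order of the cost of learning for all $k$ and $T$, up to an additive constant. The result covers both extremes in §1.2. For fixed $k$, this cost stays bounded as the horizon grows.

Third, we separate penetration from skimming. For fixed $k\ge2$, a firm whose price list never rises must pay a learning cost of order $T^{1/3}$, and this order is attainable.

Section 2 sets out the model and a static benchmark. Section 3 gives the dynamic results, with extensions to ex ante information and to a firm that cannot commit. Section 4 concludes.

## 2. Static Targeted Pricing Under Ambiguity

### 2.1. Model Setup and Key Informational Assumptions

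A monopolist with zero marginal cost sells a nonstorable good for a known number $T$ of undiscounted periods. There is an atomless unit mass of consumers. Consumer $i$ has a fixed valuation $v_i\in[0,1]$ and buys one unit in any period in which his offer is at most $v_i$. Except in Proposition 1, every measurable profile of valuations is feasible. This is HM's heterogeneous model without ex ante information, with $v_L=0$ and $v_H=1$.

In period $t$ the firm chooses a *list* $S_t=(p_{1t}\le\dots\le p_{kt})$ of prices in $[0,1]$ and measurably assigns one of them to each consumer. She then observes each consumer's decision. A *policy* $\sigma$ specifies lists and assignments as deterministic functions of all past observations. Define

$$\mathrm{MR}(\sigma)=\sup_{\text{profiles}}\Big\{T\int v_i\,di-\text{total revenue}\Big\},\qquad \mathrm{MMR}(T,k)=\inf_\sigma \mathrm{MR}(\sigma).$$

Taking the infimum allows the firm to commit. HM instead require sequential rationality. Our lower bounds cover every policy, including sequentially rational ones.

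We call $\sigma$ a *penetration policy* if every entry $p_{jt}$ is nondecreasing in $t$ along every path, and a *skimming policy* if every entry is nonincreasing. Both terms restrict only the list. The firm remains free to move consumers between entries.

### 2.2. Static Regret with Known Valuations

We begin with the loss that a short list causes even when valuations are known. Let $\lfloor v\rfloor_S$ be the highest price in $S$ that is at most $v$, or zero if there is none.

Define $m(s)=0$ for $s<0$ and

$$m(s)=1+\int_{s-1}^s m(x)\,dx\qquad(s\ge0).$$

This is the expected number of independent uniform $[0,1]$ draws needed for their sum to exceed $s$. In particular, $m(1)=e$, $m(2)=e^2-e$, and $m(k)\ge2k$ by Wald's identity. Set

$$V=V_k=1/m(k),\qquad P(s)=Vm(s),$$

so that $P(0)=V$ and $P(k)=1$. For $u\in[0,1]$, define the list

$$S(u)=\big(P(u),P(u+1),\dots,P(u+k-1)\big).$$

Let $F^*$ be the distribution with $\Pr(v\ge P(s))=P(k-s)$ for $0\le s\le k$, and write $L(S)=E_{F^*}[v-\lfloor v\rfloor_S]$.

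**Lemma 1.**

(a) *For every $v\in[0,1]$, $\int_0^1(v-\lfloor v\rfloor_{S(u)})\,du=\min\{v,V\}$.*

(b) *Every list of $k$ prices has $L(S)\ge V$.*

(c) *If $k\ge2$ and the two highest entries of $S$ are at least $P(k-\frac12)$, then $L(S)\ge V+V^2/(8k^2)$.*

*Proof.* See §A.1. □

A fully informed firm therefore loses $V_k$ per period in the worst case. We refer to any regret beyond $TV_k$ as the *cost of learning*.

## 3. Dynamic Targeted Pricing Under Ambiguity

Our lower bounds use the fact that a consumer's valuation may lie just below the lowest offer he has refused. For a randomly drawn consumer, let $h$ be that offer, with $h=1$ if he never refuses. Let $\pi_t$ be his payment in period $t$.

**Lemma 2.** *For every policy $\sigma$ and distribution $F$ on $[0,1]$, there is a profile, against which $\sigma$ posts some lists $S_1,\dots,S_T$, with the following properties.*

(a) *A random consumer's valuation and offers have the same joint law as those of a single buyer with $v\sim F$ who faces a randomized pricing rule. The rule depends only on his own history and on a random seed independent of $v$, and its period-$t$ offer lies in $S_t$.*

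(b) $\mathrm{MR}(\sigma)\ge E[Th-\sum_t\pi_t]$.

*Proof.* See §A.2. □

### 3.1. Dynamic Minimax Regret with Two Prices

Fix $T\ge2$, and put $n=T-1$, $g=1+1/T$, and

$$M=g^{2T-1}-(1-1/T)\,g^{T-1}.$$

For $0\le t\le n$, define coupon prices and regular prices by

$$a_t=\frac{g^{t-1}}{M},\qquad b_t=\frac{g^{n+t}-t\,g^{t-1}/T}{M}.$$

**Theorem 1 (Exact Regret with a Regular Price and One Coupon).** *For every $T\ge2$, $\mathrm{MMR}(T,2)=T/M$. The following penetration policy is optimal. In period 1, offer $b_0$ to everyone. In period $t+1$, offer $b_t$ to consumers who have never refused and $a_t$ to all others.*

**Corollary 1.** *Every optimal two-price policy offers almost every consumer an introductory price in $[a_n,b_1]$. Both endpoints converge to $1/(e-1)$ as $T\to\infty$.*

*Proof.* See §A.3. □

Each increase in the regular price earns more from those who continue to buy and places a close upper bound on the valuations of those who stop. The coupon then recovers the latter group after one lost sale. The increments equalize worst-case regret across all purchase histories. The lower bound shows that nothing is gained by retesting consumers, dividing them into experimental groups, or responding to aggregate sales.

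**Table 1. The Optimal Two-Price Policy**

| $T$ | Launch price | Final regular price | First coupon price | Final coupon price | Regret per period |
|---|---|---|---|---|---|
| 2 | 0.571 | 0.667 | 0.381 | 0.381 | 0.381 |
| 3 | 0.587 | 0.750 | 0.330 | 0.440 | 0.330 |
| 5 | 0.592 | 0.833 | 0.286 | 0.494 | 0.286 |
| 10 | 0.590 | 0.909 | 0.250 | 0.537 | 0.250 |
| $\infty$ | 0.582 | 1.000 | 0.214 | 0.582 | 0.214 |

At $T=2$ the launch price is $4/7$, the price HM obtain for homogeneous consumers. With two prices, their homogeneous rule can be applied consumer by consumer, which reduces regret from 1 to $6/7$. Commitment accounts for the further reduction to $16/21$.

### 3.2. Dynamic Minimax Regret with $k$ Prices

**Theorem 2 (The Cost of Learning).** *There are absolute constants $c,C>0$ such that, for all $k,T\ge1$ and with $\ell=\log_2\log_2(\min\{k,T\}+3)$,*

$$TV_k+\max\{0,\,c\ell-C\}\ \le\ \mathrm{MMR}(T,k)\ \le\ TV_k+C\ell .$$

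*The upper bound is attained by a penetration policy whose lists are fixed before launch.*

*Proof.* See §A.4. □

The policy first sorts consumers among the entries of $S(0)$. It then raises the list through $S(u)$ as $u$ goes from 0 to 1, moving a consumer down one entry when he refuses.

Targeting and data are both needed to get below $T/e$. With one price, Theorem 2 gives regret at least $T/e$. With many prices but no use of data, each consumer faces a fixed sequence of offers, and Lemma 1(b) with $k=1$ gives the same bound consumer by consumer.

### 3.3. Pricing Direction over Time

A skimming firm can traverse the same lists in reverse order, and so has the same means of hedging. It nevertheless pays more to learn.

**Theorem 3 (The Cost of Skimming).** *Fix $k\ge2$. As $T\to\infty$,*

$$\inf_{\sigma\ \mathrm{skimming}}\mathrm{MR}(\sigma)=TV_k+\Theta(T^{1/3}),$$

*with constants that depend on $k$. The infimum over penetration policies is $TV_k+O(1)$.*

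*Proof.* See §A.5. □

A rising price approaches a valuation through a series of sales and ends with one refusal. A falling price approaches it through a series of refusals, each of which forgoes a sale at a cheaper entry. Roughly, a skimming firm that surveys the market for $N$ periods and later tolerates $N$ refusals per consumer locates valuations to within $1/N^2$. Its learning cost is of order $N+T/N^2$, which is smallest when $N$ is of order $T^{1/3}$.

### 3.4. Ex Ante Information and Sequential Rationality

We now restore, one at a time, two further features of HM's model. The first is ex ante information, under which rising lists remain optimal up to a constant for fixed $k$.

**Proposition 1.** *Suppose the firm knows measurable bounds $v_i\in[v_{iL},v_{iH}]\subseteq[0,1]$. Let $\bar V$ be the supremum, over feasible profiles, of $\inf_S\int(v_i-\lfloor v_i\rfloor_S)\,di$, where $S$ ranges over lists of $k$ prices. Every policy has maximum regret at least $T\bar V$, and some penetration policy has maximum regret at most $T\bar V+2k+1$.*

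The second is lack of commitment. Call a policy *sequentially rational* if, after every history, its action minimizes maximum regret over the remaining periods, given that the policy is followed afterward. We do not address the existence of such policies.

**Proposition 2.** *Without ex ante information, every sequentially rational policy satisfies $TV_k\le\mathrm{MR}(\sigma)\le TV_k+2\sqrt T+1$.*

*Proof.* See §§A.6 and A.7. □

### 3.5. Summary of Results

Table 2 collects the results without ex ante information. The number of prices determines regret per period in the long run. The direction of the list determines whether the cost of learning stays bounded.

**Table 2. Main Results**

| Prices per period | Policies | Maximum regret |
|---|---|---|
| 1, with $T=2$ (HM) | Sequentially rational | $1$ |
| 2 | Optimal | $T/M$ |
| Any $k$ | Optimal | $TV_k+\Theta(\ell)\pm O(1)$ |
| Fixed $k\ge2$ | Best penetration | $TV_k+O(1)$ |
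| Fixed $k\ge2$ | Best skimming | $TV_k+\Theta(T^{1/3})$ |

## 4. Conclusion

No single-price policy can bring HM's regret below $1/e$ per period when valuations are known only to lie in $[0,1]$. One targeted coupon lowers this limit to $1/(e^2-e)$, and the optimal policy has a closed form at every horizon. Targeting also gives the firm a reason to raise its list prices over time that does not rely on ex ante information.

Three limitations deserve mention. First, consumers are nonstrategic. This assumption matters more here than in HM, because a refusal earns a coupon. Second, policies are deterministic, as in HM. A firm concerned only with expected regret could draw $u$ once at random and keep the list $S(u)$, so Theorem 3 does not extend to that firm. Third, our exact solution covers only $k=2$ with commitment. Exact values for longer lists, and the precise cost of sequential rationality, remain open.

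## Appendix

We use three facts throughout.

**(F1)** For $s>0$ with $s\ne1$, $P'(s)=P(s)-P(s-1)$ and $V\le P'(s)\le eV$. Indeed, $m'(s)=e^s$ on $(0,1)$. For $s>1$, $m'(s)=\int_{s-1}^sm'$ is continuous and is an average of earlier values, so it cannot reach 1 or $e$ for a first time. It follows that $F^*$ has an atom of mass $V$ at 1 and a density between $1/e$ and $e$ on $[V,1)$.

**(F2)** The function $u\mapsto\lfloor v\rfloor_{S(u)}$ takes values in $[0,1]$ and is nondecreasing apart from at most one downward jump. Its total variation is therefore at most 3.

**(F3)** Suppose the empirical distribution function of $u_1,\dots,u_n\in[0,1)$ is everywhere within $\delta$ of the uniform one, and $f$ has total variation $W$. Then $|\sum_if(u_i)-n\int_0^1f|\le n\delta W$. This is Koksma's inequality (Kuipers and Niederreiter 1974, Chapter 2).

### A.1. Proof of Lemma 1

(a) If $v<V$, no price in $S(u)$ is affordable. If $v=P(s)$, then for almost every $u$ we have $\lfloor v\rfloor_{S(u)}=P(x)$, where $x\in(s-1,s]$ is congruent to $u$ modulo 1. The average loss is $P(s)-\int_{s-1}^sP=V$.

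(b) Under $F^*$ we have $v\ge V$, so raising any price below $V$ to $V$ does not increase $L$. We may thus write $S=(P(s_1),\dots,P(s_k))$ with $s_j\in[0,k]$.

Let $\nu$ be the measure on $[0,k]$ with $\nu[0,s]=P(s)$, and let $\mu$ be its image under $s\mapsto k-s$. If $y\sim\mu$, then $P(y)\sim F^*$. Let $\omega$ be $\nu\otimes\mu$ restricted to pairs $x\le y$, and let $N(x,y)$ count the indices $j$ with $s_j\in[x,y]$. Since

$$P(y)-\lfloor P(y)\rfloor_S=\nu\{x\le y:N(x,y)=0\},$$

we have $L(S)=\omega(N=0)$.

Call a pair *short* if $y-x<1$ and *long* otherwise. Put $D(s)=\omega(\text{short},\ x\le s\le y)$. For $0\le s<s'\le k$,

$$D(s')-D(s)=\int_{(s,s']}\mu[x,x+1)\,\nu(dx)-\int_{[s,s')}\nu(y-1,y]\,\mu(dy).$$

By (F1), both integrals equal $\int_s^{s'}P'(x)P'(k-x)\,dx$. Hence $D$ is constant, and $\int_{\text{short}}N\,d\omega=kD$. The identity $\mathbf 1\{N=0\}=1-N+(N-1)^+$ now gives

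$$L(S)=\big[\omega(\text{short})-kD\big]+\int_{\text{short}}(N-1)^+d\omega+\omega(\text{long},\,N=0).\tag{1}$$

For $S=S(u)$ with $0<u<1$, the last two terms vanish. Averaging over $u$ and using (a) shows that the bracket equals $V$. This proves (b).

(c) At most $k-2$ of the $s_j$ lie below $k-\frac12$. Some open subinterval of $(0,k-\frac12)$ of length at least $(k-\frac12)/(k-1)\ge1+1/(2k)$ therefore contains none of them. The long pairs inside it have area at least $1/(8k^2)$, and $\omega$ has density at least $V^2$ there. Apply (1). □

### A.2. Proof of Lemma 2

We construct the play period by period. Consumers with the same history of offers and decisions form a class. There are finitely many classes, each with an interval $I$ of consistent valuations.

When $\sigma$ offers $p$ to part of a class, divide that part into buyers and nonbuyers in the ratio $F(I\cap[p,1]):F(I\cap[0,p))$. Assign nobody to an outcome of probability zero. After period $T$, give each class valuations in its interval $I$, distributed as $F$ conditional on $I$. These divisions are possible because the population is atomless. Since $\sigma$ is deterministic, the resulting profile reproduces the play.

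Consider the single-buyer rule that, after each history, offers $p$ with probability equal to the fraction of the corresponding class that was offered $p$. After histories of measure zero it offers any listed price. Against $v\sim F$, this rule generates the same transition probabilities between histories and the same final conditional distributions of $v$. This proves (a).

Replacing each valuation $v$ by $\max\{v,h-\epsilon\}$ changes no decision. Letting $\epsilon\to0$ proves (b). □

### A.3. Proof of Theorem 1 and Corollary 1

The definitions give, for $1\le t\le n$,

$$a_t=ga_{t-1},\qquad b_0=ga_n,\qquad b_t=gb_{t-1}-a_t/T,\qquad gb_n=1.\tag{2}$$

In particular, $T(b_t-b_{t-1})=b_{t-1}-a_t$. By induction, $a_0<\dots<a_n<b_0<\dots<b_n<1$. Taking the first list to be $(a_1,b_0)$ makes the stated policy a penetration policy.

*Step 1. The policy has regret at most $Ta_1=T/M$.* Write $a_{n+1}=b_0$. For $v<b_0$, let $t\ge1$ be the first index with $v<a_t$. Regret from this consumer is at most

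$$Ta_t-\sum_{1\le s<t}a_s=Ta_1,$$

because $T(a_{s+1}-a_s)=a_s$.

A consumer with $b_{t-1}\le v<b_t$ pays $b_0,\dots,b_{t-1}$, refuses $b_t$, and then pays $a_{t+1},\dots,a_n$. Regret from him is at most

$$r_t=Tb_t-\sum_{0\le s<t}b_s-\sum_{t<s\le n}a_s.$$

By (2), $r_t=r_{t-1}$, and $r_0=Ta_1$ by the previous display. Finally, for $v\ge b_n$, regret is at most $T-\sum_{s\le n}b_s=r_n$, because $T=(T+1)b_n$.

*Step 2. A lower bound that separates across periods.* For $v\le1/g$, define the continuous function

$$\gamma_v(p)=\begin{cases}p,&p\le v,\\ T(gv-p)^+,&p>v.\end{cases}$$

It credits a sale with its revenue and a refusal with a reward for information. We have $Th\ge(T+1)v-T(gv-h)^+$. The subtracted term is zero if the consumer never refuses and equals $\gamma_v(h)$ otherwise. If his offers are $p_1,\dots,p_T$, it follows that

$$Th-\sum_t\pi_t\ \ge\ (T+1)v-\sum_t\gamma_v(p_t).\tag{3}$$

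*Step 3. The worst-case distribution.* Let $F$ be supported on $a_0,\dots,a_n,b_0,\dots,b_n$, with

$$A_t:=\Pr(v\ge a_t)=gb_{n-t},\qquad B_t:=\Pr(v\ge b_t)=ga_{n-t}.$$

These probabilities decrease strictly from $A_0=1$. By (2),

$$B_{t-1}=gB_t,\qquad A_n=gB_0,\qquad A_{t-1}=gA_t-B_{t-1}/T.$$

For $1\le r\le n$, the mass at $b_{r-1}$ is $\beta_r=B_r/T$. The product $\kappa=a_tB_t$ does not depend on $t$, and so $\beta_ra_r=\kappa/T$. Put $\lambda=b_0B_0=a_nA_n$. The recursions give

$$a_tA_t=\lambda-(n-t)\kappa/T,\qquad b_tB_t=\lambda-t\kappa/T.\tag{4}$$

Put $J=\lambda-\kappa-n\kappa/T$. By (4), for every $0\le s\le n$,

$$J=a_s(A_s-B_0)+\sum_{r=1}^s\beta_r(a_s-a_r)=(b_n-a_n)B_n.\tag{5}$$

*Step 4. The credit available in one period.* Let $\Gamma(p)=E\gamma_v(p)$ and $\Gamma(p,p')=E\max\{\gamma_v(p),\gamma_v(p')\}$. We claim that

$$\Gamma(p)\le\lambda,\qquad\Gamma(p,p')\le\lambda+J.\tag{6}$$

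In each argument, these functions are convex between consecutive atoms of $F$, nondecreasing below $a_0$, and nonincreasing above $b_n$. It suffices to check prices that are atoms.

By (2), if $v=a_s$, then $\gamma_v$ vanishes at every higher atom. If $v=b_{r-1}$, then $\gamma_v(b_r)=a_r$, and $\gamma_v(b_t)<a_r$ for $t>r$. Hence

$$\Gamma(a_s)=a_sA_s\le\lambda,\qquad \Gamma(b_t)\le b_tB_t+\sum_{r=1}^t\beta_ra_r=\lambda.\tag{7}$$

Since $J>0$, this also covers pairs of equal prices. There are three kinds of unequal pairs.

(i) For $(a_s,b_t)$, equations (4) and (5) give

$$\begin{aligned}\Gamma(a_s,b_t)&\le a_s(A_s-B_0)+\sum_{r=1}^t\beta_r\max\{a_r,a_s\}+b_tB_t\\&=\lambda+a_s(A_s-B_0)+\sum_{r=1}^t\beta_r(a_s-a_r)^+\ \le\ \lambda+J.\end{aligned}$$

(ii) For $(a_s,a_t)$ with $s<t$,

$$\Gamma(a_s,a_t)=a_tA_t+a_s(A_s-A_t)\le\lambda+a_s(A_s-B_0)\le\lambda+J.$$

(iii) For $(b_s,b_t)$ with $s<t$, every atom $v<b_t$ has $\gamma_v(b_t)\le\gamma_v(b_s)$. For $v<b_s$ this follows from monotonicity, and otherwise from $\gamma_v(b_t)\le a_n<b_s$. Thus

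$$\Gamma(b_s,b_t)=\Gamma(b_s)+(b_t-b_s)B_t\le\lambda+(b_t-b_0)B_t.$$

The last term increases in $t$, with increments $\beta_t(b_0-a_t)$. It is therefore at most $(b_n-b_0)B_n\le J$. This proves (6).

*Step 5. Evaluating the bound.* Apply Lemma 2 with $F$. The first offer is independent of $v$, so its expected credit is at most $\lambda$. Each later offer is one of two prices, so its expected credit is at most $\lambda+J$. By (3),

$$\mathrm{MR}(\sigma)\ge(T+1)Ev-\lambda-n(\lambda+J).$$

Equation (2) gives $(T+1)a_0=Ta_1$ and

$$(T+1)(a_t-a_{t-1})=a_t,\quad (T+1)(b_0-a_n)=b_0,\quad (T+1)(b_t-b_{t-1})=b_t-a_t.$$

Integrating the demand curve and using (4),

$$(T+1)Ev=Ta_1+\lambda+\sum_{t=1}^n\big[a_tA_t+(b_t-a_t)B_t\big]=Ta_1+\lambda+n(\lambda+J).$$

Hence $\mathrm{MR}(\sigma)\ge Ta_1$, which proves the theorem.

*Step 6. The introductory price.* Equality in Step 5 requires $\Gamma(p)=\lambda$ for almost every first offer $p$. The inequalities in (7) are strict for $s<n$ and for $t\ge2$. Also, $\Gamma(p)<\Gamma(b_n)$ for $p>b_n$. Together with the shape properties in Step 4, this gives $\Gamma<\lambda$ outside $[a_n,b_1]$. Finally, $M\to e^2-e$, while $Ma_n\to e$ and $Mb_1\to e$. □

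### A.4. Proof of Theorem 2

Let $\tau=\min\{k,T\}$, and note that $\tau V\le1/2$.

*Step 1. Lower bound.* Apply Lemma 2 with $F^*$. By Lemma 1(b), regret is at least $V$ in every period, so $\mathrm{MR}(\sigma)\ge TV$.

Kleinberg and Leighton (2003, §2) prove that any randomized rule making $\tau$ successive offers against one fixed valuation, drawn uniformly from $[0,1]$, has expected regret $\Omega(\log\log\tau)$. Valuations below $V$ contribute at most $\tau V^2\le1$ to this expectation. Regret is nonnegative, and $F^*$ has density at least $1/e$ on $[V,1)$. By Lemma 2(a), the first $\tau$ periods therefore contribute at least $c\ell-C'$ for absolute constants $c,C'>0$. The remaining periods contribute at least $(T-\tau)V\ge TV-1/2$.

*Step 2. Sorting.* Post $S(0)$ in the first $\tau$ periods, and run the following version of Kleinberg and Leighton's search on each consumer.

Put $x_0=0$ and $x_j=P(j-1)$ for $1\le j\le k+1$. Consecutive points are at most $eV<2/k$ apart. A consumer's *rank* is the largest $j\le k$ with $x_j\le v$. Let $K$ be the power of two with $k<K\le2k$. Set $d_{-1}=K$ and $d_r=\max\{1,K2^{-2^r}\}$ for $r\ge0$.

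Stage $r$ begins with the rank known to lie in $[q,q+d_{r-1})$, where initially $q=0$. Offer $x_{q+d_r},x_{q+2d_r},\dots$ until the consumer refuses or the next index would be at least $\min\{q+d_{r-1},k+1\}$. Then reset $q$ to the last accepted index, if there is one. Stop after the first stage $r^*$ with $2^{2^{r^*}}\ge2\tau$, and offer $x_{\max\{q,1\}}$ in any remaining sorting periods.

Each stage has at most one refusal, which costs at most 1. It has at most $d_{r-1}/d_r$ sales, each with regret at most $2d_{r-1}/k$. Since $d_{r-1}^2/d_r\le2K\le4k$, a stage costs at most 9. Since $d_{r^*}\le k/\tau$, each remaining period costs at most $2/\tau$. Sorting thus costs at most $9(r^*+1)+2=O(\ell)$.

The search never tests an index twice, so it takes at most $k$ periods. If $T>k$, then $d_{r^*}=1$, and every rank is known after period $k$.

*Step 3. Raising the list.* If $n=T-k>0$, post $S(i/n)$ for $i=0,\dots,n-1$. Offer a consumer of rank $j\ge2$ the $j$th entry until he refuses, and entry $j-1$ afterward. Offer consumers of ranks 0 and 1 the first entry.

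For rank $j$, entries above the $j$th are never affordable and entries below it always are. Each consumer therefore pays $\lfloor v\rfloor_{S(i/n)}$ in all but at most one period. By Lemma 1(a), (F2), and (F3), these periods cost at most $nV+4$. No entry of the list ever falls. □

### A.5. Proof of Theorem 3

The statement about penetration follows from Theorem 2.

*Step 1. A skimming policy.* For large $T$, let $N=\lceil T^{1/3}\rceil$ and $n=T-N$. In period $t\le N$, post $(y_t,1,\dots,1)$ with $y_t=1-t(1-P(1))/N$, and offer $y_t$ to everyone. Then post $S(u_i)$ for $i=n-1,\dots,0$, where $u_i=\lfloor N^2i/n\rfloor/N^2$. No entry ever rises.

In the second phase, offer each consumer the highest entry strictly below all the prices he has refused, or the first entry if there is none. He pays $\lfloor v\rfloor_{S(u_i)}$ unless he refuses an entry other than the first.

Such refusals occur at distinct prices $P(s)$, where $s\ge1$ is a multiple of $1/N^2$. By (F1), these prices are at least $V/N^2$ apart. If $v<P(1)$, there are no such refusals, because he has already refused $y_N=P(1)$. Otherwise the first phase confines them to $(v,v+1/N]$. There are thus at most $N/V+1$ of them.

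The empirical distribution function of the $u_i$ is within $1/N^2+1/n$ of the uniform one. By Lemma 1(a), (F2), and (F3), regret is at most

$$N+nV+3(n/N^2+1)+N/V+1=TV+O(T^{1/3}).$$

*Step 2. Decomposing the excess.* Let $\sigma$ be any skimming policy, and write $\mathrm{MR}(\sigma)=TV+X$. Lemma 2 with $F^*$ gives

$$X\ge\sum_t\big(E[v-\pi_t]-V\big)+T\,E[h-v].\tag{8}$$

Every term on the right is nonnegative. Put $z=P(k-\frac12)$ and $H=[z,1)$. Then $\Pr(v\in H)=V(\sqrt e-1)\ge V/2$.

*Step 3. Few periods have two high prices.* Because $\sigma$ is a skimming policy, the periods in which its two highest entries are at least $z$ form an initial segment $1,\dots,\tau$, possibly empty. Lemma 1(c) and (8) give

$$\tau\le8k^2X/V^2.$$

*Step 4. Few refusals occur afterward.* For $t>\tau$, let $S_t'$ be $S_t$ with all prices below $V$ raised to $V$. Every consumer pays at most $\lfloor v\rfloor_{S_t'}$. For $v\in H$ this quantity is at least $V$, because the first entry of $S_t'$ lies in $[V,z)$. Lemma 1(b) therefore gives

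$$E[v-\pi_t]\ge V+V\Pr(v\in H\text{ and he refuses in period }t).$$

Let $f$ count a consumer's refusals after period $\tau$. By (8), $E[f\mathbf 1\{v\in H\}]\le X/V$. With $K=\lceil8X/V^2\rceil$, Markov's inequality gives

$$\Pr(v\in H,\ f>K)\le V/8.\tag{9}$$

*Step 5. Few refusals leave valuations poorly located.* Fix the seed in Lemma 2(a). Apart from finitely many points, the prices listed through period $\tau$ cut $H$ into at most $k\tau+1$ open intervals.

Fix one such interval $I$. All valuations in $I$ have the same history through period $\tau$ and respond identically to any offer outside $I$. Let $w_1,w_2,\dots$ be the successive offers inside $I$ along the path on which all such offers are refused.

Each $w_j$ is made after period $\tau$ and is at least $z$, so it is the top entry of its list. A consumer who accepts $w_j$ thus never refuses again, since no later offer exceeds $w_j$. It follows that if $v\in I$ and $f\le K$, then either $h\ge\sup I$ or $h\in\{w_1,\dots,w_K\}$. If also $h-v\le\delta$, then $v$ lies within $\delta$ below one of at most $K+1$ points.

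The seed is independent of $v$, and the density of $v$ on $H$ is at most $e$. Hence

$$\Pr(v\in H,\ f\le K,\ h-v\le\delta)\le e(k\tau+1)(K+1)\delta.$$

Choose $\delta$ to make the right side equal to $V/8$. Together with (9), this yields $\Pr(h-v>\delta)\ge V/4$. By (8),

$$X\ge\frac{T\delta V}{4}=\frac{TV^2}{32e(k\tau+1)(K+1)}\ge\frac{c_kT}{(X+1)^2},$$

where $c_k>0$ depends only on $k$. Thus $(X+1)^3\ge c_kT$. □

### A.6. Proof of Proposition 1

The lower bound holds period by period.

For the upper bound, restrict prices to multiples of $1/T$. Rounding a list down raises its loss by at most $1/T$. Each feasible profile gives a vector of losses indexed by the finitely many grid lists. These vectors form a bounded convex set, because Lyapunov's convexity theorem allows two profiles to be spliced in any proportion. The minimax theorem then gives a lottery over grid lists whose expected loss is at most $\bar V+1/T$ for every feasible profile.

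Let $Q_j$ be the quantile function of the $j$th entry under this lottery, and put $Q(u)=(Q_1(u),\dots,Q_k(u))$. This is an ordered list, nondecreasing in $u$. With $p_0=0$, any list satisfies

$$\lfloor v\rfloor_S=\sum_j(p_j-p_{j-1})\mathbf 1\{p_j\le v\}.$$

Replace the lottery by $Q(u)$ with $u$ uniform. This preserves each $E[p_j\mathbf 1\{p_j\le v\}]$. It weakly lowers each $E[p_{j-1}\mathbf 1\{p_j\le v\}]$, because the event $\{p_j\le v\}$ keeps its probability and now falls on the lowest values of $p_{j-1}$. Expected loss is therefore still at most $\bar V+1/T$.

In period $t$, post $Q((t-\frac12)/T)$. Start each consumer at the top entry and move him down one entry after each refusal, stopping at the first entry. A refused entry never becomes affordable again, so he pays $\lfloor v\rfloor_{S_t}$ in all but at most $k-1$ periods.

The function $u\mapsto\lfloor v\rfloor_{Q(u)}$ is nondecreasing apart from at most $k$ downward jumps, so its variation is at most $2k+1$. By (F3) with $\delta=1/(2T)$, regret is at most

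$$T\bar V+1+(k-1)+(k+\tfrac12)\le T\bar V+2k+1.\qquad\square$$

### A.7. Proof of Proposition 2

The lower bound is part of Theorem 2.

For a history $\mathcal H$, let $W(\mathcal H)$ be the policy's maximum regret over the remaining periods. Sequential rationality implies that, for any action available at $\mathcal H$, $W(\mathcal H)$ is at most that action's maximum one-period regret plus the supremum of $W$ over the histories it can produce. We apply this inequality repeatedly along the following actions.

Let $N=\lceil\sqrt T\rceil$. In period $j\le N$, offer $j/N$ to everyone, at a regret of at most 1. These offers reveal each $v_i^-=\lfloor Nv_i\rfloor/N$. By Lemma 1(a), some list $S(u)$ has loss at most $V$ on the profile $v^-$. In each later period, post this list and assign prices optimally for $v^-$. One-period regret is then at most $V+1/N$ for every consistent profile. Hence

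$$\mathrm{MR}(\sigma)\le N+T(V+1/N)\le TV+2\sqrt T+1.\qquad\square$$
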